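# Optimal Communication Complexity of Federated Learning with Fixed Layer Assignments: Cover Numbers, Local Training, and Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated methods such as FedP3, each client trains a subset of the layers that is chosen once, before training. The convergence theory of FedP3 instead redraws the subsets in every round. We determine what any algorithm can achieve when they stay fixed.

Let the local losses be smooth and strongly convex, with condition number $\kappa$ and a common minimizer. Let $\rho$ be the fractional cover number of the layer subsets, and write $\cosh a=\sqrt\rho$ and $\cosh b=\frac{\kappa+1}{\kappa-1}$. If $a\ge b$, no algorithm improves on its starting point in the worst case. If $a<b$, the optimal number of communication rounds with $K$ local gradient evaluations per round is
$$\Theta\left(1+\left(\frac1{K(b-a)}+\frac1{\log(\sinh b/\sinh a)}\right)\log\frac1\epsilon\right),$$
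with universal constants, even for randomized algorithms. With unlimited local training, the minimax error after $T$ rounds is exactly $(\sinh a/\sinh b)^T$. For deterministic algorithms with $K=1$ on quadratics, it is $e^{-(b-a)T}$ up to a factor of 2. For balanced assignments, we also find the exact error floor when the local minimizers differ.

## 1 Introduction

We consider the federated learning problem
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{ERM}$$
where the model $x$ consists of $m$ layers. Client $i$ trains only the layers in a set $S_i\subseteq[m]$ and keeps the others frozen. This shortens its messages and limits what it discloses.

**Prior work: training subsets of layers.** FedP3 (Yi et al., 2024; Yi, 2025, Chapter 4) selects the sets $S_i$ before the first round. Its Personalized Model Aggregation theorem reaches $\mathbb E\|\nabla f\|^2\le\epsilon$ in $\mathcal O(\epsilon^{-2})$ rounds. That theorem concerns a variant which draws a new random partition in every round, so that the aggregated gradient is unbiased. Fixed assignments are also used in FedPLT (Dabaja and El-Azouzi, 2026).

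For general masks, Zhou et al. (2023) prove convergence to a neighborhood, in terms of the smallest number of clients that train a parameter. Sun et al. (2024) bound an error floor under uniformly bounded gradient dissimilarity. Shulgin and Richtárik (2023) analyze the bias of independent subnetwork training on quadratics. These results concern particular methods.

**Prior work: games.** If the sets $S_i$ are disjoint, the clients play a game in which each controls one block. Yoon et al. (2025) analyze local steps in such games under quasi-strong monotonicity, and their deterministic bound shows no saving in rounds. Zindari et al. (2025) obtain savings for weakly coupled games. Luo et al. (2026) determine the communication complexity of distributed saddle problems for gradient-span methods. Optimal acceleration for an operator whose spectrum lies in a given ellipse is classical (Manteuffel, 1977), and Azizian et al. (2020) apply it to games.

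**Motivation and challenge.** With fixed sets, the observed partial gradients need not form the gradient of any function, or even a monotone operator. Memory, control variates, momentum or better aggregation might compensate for this, so the failure of one method settles little. We ask:

> *For which fixed layer assignments can (ERM) be solved, how many rounds are needed, and how many of them can local training save?*

**Contributions.** We answer these questions for smooth strongly convex losses with a common minimizer. To our knowledge, these are the first matching upper and lower bounds on rounds for arbitrary fixed assignments.

1. We show that one number $\rho$, the fractional cover number of the assignment, determines both solvability and complexity.
2. We prove a lower bound for randomized algorithms with arbitrary query points, memory and message sizes.
3. We propose Cover-LT, which matches this bound for every $K$ up to a universal factor in the number of rounds. As $K\to\infty$, it attains the minimax error exactly.
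4. We find the exact rate for $K=1$ on quadratics, and the exact error floor for balanced assignments without a common minimizer.

**Table 1.** Worst-case distance to the solution after $T$ rounds, from initial distance at most 1, with a common minimizer. Here $r_1=e^{a-b}$ and $r_\infty=\sinh a/\sinh b$.

| Regime | Lower bound | Upper bound |
|---|---|---|
| $a\ge b$, any $K$ | $1$ | $1$ |
| $a<b$, $K\to\infty$ | $r_\infty^T$ | $r_\infty^T$ |
| $a<b$, $K=1$, quadratics, deterministic methods | $r_1^T$ | $2r_1^T$ |
| $a<b$, any $K$ | $\max(r_1^K,r_\infty)^T$ | matching round complexity (Corollary 3) |

Our lower bound uses the chain method of Nesterov (2003), which Arjevani and Shamir (2015) adapted to communication rounds. It also uses random rotations and functions that ignore small inner products, as in Woodworth and Srebro (2016) and Carmon et al. (2020). The new ingredient is a family of chains, one per client, whose shared minimizer is hidden from the trained layers.

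## 2 Layer assignments and their properties

### 2.1 Assumptions

Write $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_m}$. Let $P_i$ be the orthogonal projection onto the layers in $S_i$, and let $Q_i:=I-P_i$. We suppose that every layer belongs to some $S_i$, and that no client trains all layers.

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa:=L/\mu>1$.

**Assumption 2 (common minimizer).** There is $x^\star$ with $\nabla f_i(x^\star)=0$ for every $i$.

Assumption 2 makes the lower bounds stronger. Section 4.2 shows that exact convergence can be impossible without it.

Set $c:=\frac{L+\mu}2$ and $\theta:=\frac{\kappa-1}{\kappa+1}$. Since $f_i-\frac c2\|\cdot\|^2$ is $\theta c$-smooth,
$$\Big\|x-y-\tfrac1c\big(\nabla f_i(x)-\nabla f_i(y)\big)\Big\|\le\theta\|x-y\|\qquad\forall x,y.\tag{1}$$

### 2.2 The cover number

**Definition 1.** The *fractional cover number* of the assignment is
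$$\rho:=\min\Big\{\sum_{i=1}^n w_i\ :\ w\ge0,\ \sum_{i:\,l\in S_i}w_i\ge1\ \ \forall l\in[m]\Big\}.$$

We fix an optimal $w$ and set $W:=\sum_iw_iP_i\succeq I$. By linear programming duality, there is a probability vector $q$ on $[m]$ with
$$q(S_i)\le1/\rho\qquad\forall i.\tag{2}$$
Summing the covering constraints gives $\rho\ge m/\max_i|S_i|>1$.

Define $a,b>0$ by $\cosh a=\sqrt\rho$ and $\cosh b=1/\theta$, and let
$$r_1:=e^{a-b}=\big(\sqrt\rho+\sqrt{\rho-1}\big)\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad r_\infty:=\frac{\sinh a}{\sinh b}=\sqrt{\rho-1}\,\frac{\kappa-1}{2\sqrt\kappa}.$$
Each of the conditions $a<b$, $r_1<1$, $r_\infty<1$ and $\theta\sqrt\rho<1$ is equivalent to
$$\kappa<\kappa_c:=\frac{\sqrt\rho+1}{\sqrt\rho-1}.$$

### 2.3 Algorithms and minimax error

**Definition 2.** A *$(T,K)$-algorithm* runs for $T$ rounds. In each round, client $i$ makes at most $K$ successive queries to the oracle
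$$x\mapsto P_i\nabla f_i(x).$$
A query can be any point of $\mathbb R^d$. It may depend measurably on a shared random seed, on all clients' answers from earlier rounds, and on the client's own earlier answers in the current round. The output $\hat x$ is a measurable function of the seed and all answers.

In particular, clients may evaluate pruned copies of the frozen layers, as in FedP3. The minimax error is
$$\mathcal E(T,K):=\sup_{d_1,\dots,d_m}\ \inf_{(T,K)\text{-algorithms}}\ \sup_{f_1,\dots,f_n}\ \mathbb E\|\hat x-x^\star\|,$$
where the losses satisfy Assumptions 1 and 2 and $\|x^\star\|\le1$. The output $\hat x=0$ shows that $\mathcal E\le1$.

## 3 Proposed algorithm Cover-LT

> **Algorithm 1: Cover-LT**
>
> **Input:** $x^0=0$ and a local accuracy $\delta\in[0,\frac14]$. Set $h:=\frac12\big(\frac1\mu+\frac1L\big)$ and $\eta:=2\theta\delta$.
>
> **For** $t=0,1,\dots$:
> 1. The server broadcasts $x^t$.
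> 2. Client $i$ considers $\varphi_i(u):=f_i(u+Q_ix^t)$ on the range of $P_i$, whose minimizer we denote by $u_i^\circ$. It finds $u_i$ with $\|\nabla\varphi_i(u_i)\|\le\mu\delta\,\|P_ix^t-u_i^\circ\|$.
> 3. Client $i$ sends $p_i:=u_i-h\nabla\varphi_i(u_i)$.
> 4. The server sets $x^{t+1}:=\eta^2x^t+(1-\eta^2)\,W^{-1}\sum_iw_ip_i$.

The server averages each layer using the optimal cover weights. The long step in line 3 makes the local error enter the analysis only through its square. As a result, constant local accuracy suffices even when $\kappa$ is arbitrarily close to $\kappa_c$.

**Lemma 1 (local cost).** For $\delta\in(0,\frac14]$, lines 2 and 3 can be performed with at most $C\big(1+b^{-1}\log\frac1\delta\big)$ queries, where $C$ is universal.

If this number exceeds $K$, one iteration is spread over several rounds.

## 4 Convergence results and lower bounds

**Theorem 1 (linear convergence).** Under Assumptions 1 and 2, the iterates of Cover-LT satisfy
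$$\|x^{t+1}-x^\star\|^2\le\big(\eta^2+(1-\eta^2)r_\infty^2\big)\|x^t-x^\star\|^2.$$

**Theorem 2 (lower bound).** Fix any assignment and any $T,K\ge1$.

1. If $\kappa\ge\kappa_c$, then $\mathcal E(T,K)=1$. This already holds for quadratics with one coordinate per layer.
2. If $\kappa<\kappa_c$, then $\mathcal E(T,K)\ge\max(r_1^K,r_\infty)^T$.

Together, the two theorems give our main result.

**Corollary 3 (optimal communication complexity).** Let $\kappa<\kappa_c$. For every $T\ge1$,
$$\lim_{K\to\infty}\mathcal E(T,K)=\left(\sqrt{\rho-1}\,\frac{\kappa-1}{2\sqrt\kappa}\right)^T.$$
For every $K\ge1$ and $\epsilon\in(0,\frac12]$, the smallest $T$ with $\mathcal E(T,K)\le\epsilon$ is
$$\Theta\left(1+\left(\frac1{K\log(1/r_1)}+\frac1{\log(1/r_\infty)}\right)\log\frac1\epsilon\right),\tag{3}$$
with universal constants. Cover-LT attains both bounds.

**Remark 1 (useful number of local steps).** The coefficient of $\log\frac1\epsilon$ in (3) decreases like $1/K$ until $K$ reaches
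$$K^\star:=\frac{\log r_\infty}{\log r_1}=\frac1{b-a}\int_a^b\coth s\,ds\ \in\ \left[\frac{\kappa+1}{2\sqrt\kappa},\ \sqrt{\frac\rho{\rho-1}}\right].$$
Further local work saves at most a constant factor.

For example, let $n=m$ and let client $i$ omit only layer $i$. Then $\rho=\frac m{m-1}$ and $\kappa_c\approx4m$. For $\kappa=m$, we have $b=2a$, and (3) becomes $\Theta\big((1+\sqrt\kappa/K)\log\frac1\epsilon\big)$.

### 4.1 One gradient per round

Let $G(x):=W^{-1}\sum_iw_iP_i\nabla f_i(x)$. The Chebyshev iteration for $G$ starts with $x^0=0$ and $x^1=x^0-G(x^0)/c$, and continues with
$$x^{t+1}=\omega_t\big(x^t-\tfrac1cG(x^t)\big)+(1-\omega_t)x^{t-1},\qquad\omega_t:=\frac{2\cosh b\,\cosh(tb)}{\cosh((t+1)b)}.\tag{4}$$

**Theorem 4 (quadratics).** Let $\kappa<\kappa_c$ and $T\ge1$. On quadratics satisfying Assumptions 1 and 2, iteration (4) gives
$$\|x^T-x^\star\|\le2r_1^T\|x^\star\|.$$
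Conversely, for every $\zeta>0$ there are layer widths for which every deterministic $(T,1)$-algorithm has error at least $r_1^T-\zeta$ on some such quadratics with $\|x^\star\|=1$.

### 4.2 Beyond a common minimizer

Call the assignment *balanced* if all $S_i$ have the same size and all layers are trained by the same number of clients. Then $\rho=m/|S_1|$, and we take $w_i=\rho/n$, so that $W=I$.

**Theorem 5 (exact error floor).** Let the assignment be balanced and let $\kappa<\kappa_c$. Suppose that Assumption 1 holds and that the minimizer $x^\star$ of $f$ satisfies $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le\sigma_\star^2$. Define
$$\Delta:=\frac{2\sigma_\star\sqrt{\rho-1}}{(L+\mu)-(L-\mu)\sqrt\rho}.$$
The iteration $x^{t+1}=x^t-G(x^t)/c$ with $x^0=0$ satisfies
$$\|x^T-x^\star\|\le(\theta\sqrt\rho)^T\|x^\star\|+\Delta.$$
Conversely, every algorithm, for any $T$ and $K$, has expected error at least $\Delta$ on some quadratic instance in this class with $\|x^\star\|=\Delta$.

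### 4.3 Implications for FedP3

**Redrawing the layers is essential to its theory.** If the random partition in the FedP3 analysis is frozen, then $\rho=n$ and $\kappa_c=1+\frac2{\sqrt n-1}$. For $\kappa\ge\kappa_c$, Theorem 2 and the inequality $\|\nabla f(\hat x)\|\ge\mu\|\hat x-x^\star\|$ exclude any vanishing worst-case bound on the gradient.

**Few layers can be withheld.** Solvability requires $\max_i|S_i|/m>\theta^2\ge1-4/\kappa$, however many clients there are. In the five-layer network of Yi (2025), the schemes OPU3, OPU2 and LowerB train the last layer and three, two or one of the other four. Their thresholds $\kappa_c$ are at most $7+4\sqrt3$, $3+2\sqrt2$ and $3$, respectively.

**The aggregation weights matter.** For balanced assignments, Theorem 5 shows that simple averaging reaches the best possible floor. For other assignments it can diverge on an easy problem.

Take nine scalar layers, $\kappa=3$ and $x^\star=v:=(\frac13,\dots,\frac13)$. Nine clients omit one layer each, all different, and have Hessian $cI$. Each layer is also trained by 200 single-layer clients with Hessian $c(I-\frac12E_i)$, where $E_i$ is the reflection that maps $v$ to $3P_iv$.

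Weight the clients within each layer either equally or in proportion to $|S_i|$, following the two fixed rules of FedP3. In both cases, the single-layer clients receive total weight $\pi>\frac23$. Starting from $0$, a round with one local step of any size $\gamma>0$ multiplies the error by $1+\gamma c(\frac32\pi-1)>1$. Yet $\rho=\frac98$, so Cover-LT with $\delta=0$ contracts at rate $r_\infty=1/\sqrt{24}$.

## 5 Discussion and future work

**Scope.** Our hard instances depend on the assignment, so the bounds do not describe the average over an assignment drawn independently of the data. The rate lower bounds use wide layers. The oracle returns derivatives only for the trained layers, so clients that train every layer and merely upload a subset are outside the model.

**Exact exponents.** For $1<K<\infty$, and for $K=1$ beyond quadratics, we determine the round complexity only up to a universal factor. The exact exponents in these cases remain open, as does the exact floor for unbalanced assignments.

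## Appendix A: Missing proofs

### A.1 Facts used in the proofs

**Fact 1.** For $\lambda\in[0,1]$,
$$\|\lambda y+(1-\lambda)z\|^2=\lambda\|y\|^2+(1-\lambda)\|z\|^2-\lambda(1-\lambda)\|y-z\|^2.$$

**Fact 2.** If $y_i=P_iy_i$ for all $i$, then $\|W^{-1}\sum_iw_iy_i\|^2\le\sum_iw_i\|y_i\|^2$.

This follows from Jensen's inequality in each layer and $W\succeq I$.

**Fact 3.** If $\|v\|=1$ and $\|y\|\le1$, there is a symmetric $E$ with $\|E\|\le1$ and $Ev=y$. The matrix $c(I-\theta E)$ has its spectrum in $[\mu,L]$.

For $y\ne0$, take $\|y\|$ times a symmetric orthogonal matrix that maps $v$ to $y/\|y\|$. For $y=0$, take $E=0$.

### A.2 Proof of Lemma 1

The function $\varphi_i$ is $L$-smooth and $\mu$-strongly convex, and each of its gradients costs one query. We start at $P_ix^t$.

Suppose $\kappa\ge2$. We use two published bounds for an $L$-smooth convex function $\varphi$ with minimizer $u^\circ$.

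- From $u$, $J$ steps of Nesterov's accelerated method give $u'$ with $\varphi(u')-\varphi(u^\circ)\le2L\|u-u^\circ\|^2/(J+1)^2$ (Beck and Teboulle, 2009).
- From $u'$, $J$ steps of OGM-G give $u''$ with $\|\nabla\varphi(u'')\|^2\le4L(\varphi(u')-\varphi(u^\circ))/(J+1)^2$ (Kim and Fessler, 2021).

We run them in succession, an idea noted by Nesterov et al. (2021). With $J=\lceil3\sqrt\kappa\rceil$, this gives
$$\mu\|u''-u^\circ\|\le\|\nabla\varphi(u'')\|\le\tfrac\mu2\|u-u^\circ\|.$$
Hence $\lceil\log_2\frac1\delta\rceil$ repetitions suffice. The count follows from $b=2\operatorname{artanh}(\kappa^{-1/2})\le4/\sqrt\kappa$.

Suppose $\kappa<2$. Then $e^{b/2}>2$, so $\theta\le2e^{-b}\le e^{-b/2}$. After $J$ gradient steps of size $1/c$, the gradient norm is at most $2\mu\theta^J\|P_ix^t-u_i^\circ\|$. Thus $J=\lceil\frac2b\log\frac2\delta\rceil$ suffices.

In both cases, line 3 takes one more query. ∎

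### A.3 Proof of Theorem 1

Let $z:=x^t-x^\star$, $z_i:=u_i-P_ix^\star$ and $g_i:=\nabla\varphi_i(u_i)$. Apply (1) to the points $u_i+Q_ix^t$ and $x^\star$, and project with $P_i$:
$$\|z_i-g_i/c\|^2\le\theta^2\big(\|z_i\|^2+\|Q_iz\|^2\big).$$
Since $1/c=(1-\theta^2)h$, we have $z_i-g_i/c=\theta^2z_i+(1-\theta^2)(z_i-hg_i)$. Expanding with Fact 1 and using $\theta^2/(1-\theta^2)=1/\sinh^2b$ yields
$$\|p_i-P_ix^\star\|^2\le\frac{\|Q_iz\|^2}{\sinh^2b}+\theta^2\|hg_i\|^2.\tag{5}$$
For a quadratic loss and $g_i=0$, this is a form of Wielandt's inequality.

Let $\ell_i:=\|P_ix^t-u_i^\circ\|$. Both $\|hg_i\|$ and $\|u_i-u_i^\circ\|$ are at most $\|g_i\|/\mu\le\delta\ell_i$. So $\|p_i-P_ix^t\|\ge(1-2\delta)\ell_i\ge\ell_i/2$, and therefore
$$\theta\|hg_i\|\le\eta\|p_i-P_ix^t\|.$$

Set $y_i:=\eta^2P_ix^t+(1-\eta^2)p_i$ and $B:=(1-\eta^2)/\sinh^2b$. The negative term in Fact 1 absorbs the last term of (5), giving
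$$\|y_i-P_ix^\star\|^2\le\eta^2\|P_iz\|^2+B\|Q_iz\|^2.$$
Since $x^{t+1}-x^\star=W^{-1}\sum_iw_i(y_i-P_ix^\star)$, Fact 2 gives
$$\|x^{t+1}-x^\star\|^2\le(\eta^2-B)\langle z,Wz\rangle+B\rho\|z\|^2.$$
The inequality $\eta\le\theta$ implies $\eta^2\le B$, so we may replace $W$ by $I$. Finally, $B(\rho-1)=(1-\eta^2)r_\infty^2$. ∎

### A.4 Proof of Theorem 2

Take $q$ as in (2), and set $v:=(\sqrt{q_l})_{l\in[m]}$. We let $P_i$ and $Q_i$ also act on $\mathbb R^m$.

**Part 1.** Here $\|P_iv\|\le1/\sqrt\rho\le\theta$. By Fact 3, choose $E_i$ with $E_iv=P_iv/\theta$, and set $A_i:=c(I-\theta E_i)$. Then $P_iA_iv=0$. The two instances
$$f_i^\pm(x):=\tfrac12\langle x\mp v,A_i(x\mp v)\rangle$$
have minimizers $\pm v$ and identical oracles. Since $\|\hat x-v\|+\|\hat x+v\|\ge2$, the expected error is at least 1 on one of them.

**Part 2.** Fix $r\in\{r_1,r_\infty\}$. Set $J:=KT$ in the first case and $J:=T$ in the second. We prove $\mathcal E(T,K)\ge r^J$.

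**Step 1: reduction to equality in (2).** Represent the layers by disjoint intervals of lengths $q_l$ in $[0,1]$. Enlarge each client's set to a finite union of intervals of total length exactly $1/\rho$. Cut the layers into sublayers at all resulting endpoints, and leave layers of weight zero unchanged. Give every sublayer $D$ coordinates, and let each client observe its enlarged set.

This only adds information. After renaming the sublayers as layers and redefining $v$, we may assume $\|P_iv\|=1/\cosh a$ for every $i$.

**Step 2: the link of the chain.** For each client we construct $\alpha,\beta\in\mathbb R^m$, omitting the index $i$. With $\nu:=\langle\alpha+r\beta,v\rangle$, they satisfy
$$\alpha\perp\beta,\qquad\|\alpha\|^2+\|\beta\|^2=1,\qquad\langle\beta,v\rangle<0<\nu,\tag{6}$$
$$P\big[rv+(\kappa-1)\nu(r\alpha+\beta)\big]=0.\tag{7}$$
Both vectors lie in the span of $o:=Pv/\|Pv\|$ and $\bar o:=Qv/\|Qv\|$. Hence (7) is equivalent to
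$$(\kappa-1)\,\nu\,\langle r\alpha+\beta,o\rangle=-r/\cosh a.$$

*Case $r=r_\infty$.* Take $\alpha:=\sqrt{\kappa/(\kappa+1)}\,\bar o$ and $\beta:=-o/\sqrt{\kappa+1}$. Since $\sinh a=2r\sqrt\kappa/(\kappa-1)$,
$$\nu=\frac{\sqrt\kappa\sinh a-r}{\sqrt{\kappa+1}\cosh a}=\frac{r\sqrt{\kappa+1}}{(\kappa-1)\cosh a},\qquad\langle r\alpha+\beta,o\rangle=-\frac1{\sqrt{\kappa+1}}.$$
So (6) and (7) hold. In this case we also have
$$P\alpha=0,\qquad Q\beta=0.\tag{8}$$

*Case $r=r_1$.* Let $\xi_\pm:=(v\pm o)/\|v\pm o\|$, and take $\alpha:=\frac12(\xi_-+\xi_+)$ and $\beta:=\frac12(\xi_--\xi_+)$. From $\langle v,o\rangle=1/\cosh a$, we get
$$\langle\xi_+,v\rangle=\langle\xi_+,o\rangle=\frac{\cosh(a/2)}{\sqrt{\cosh a}},\qquad\langle\xi_-,v\rangle=-\langle\xi_-,o\rangle=\frac{\sinh(a/2)}{\sqrt{\cosh a}}.$$
Moreover, $\frac{1-r}2=\sqrt r\sinh\frac{b-a}2$ and $\frac{1+r}2=\sqrt r\cosh\frac{b-a}2$. The addition formula gives
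$$\nu=-\langle r\alpha+\beta,o\rangle=\sqrt{r/\cosh a}\,\sinh(b/2).$$
Since $\sinh^2(b/2)=1/(\kappa-1)$, both (6) and (7) hold.

**Step 3: the quadratic chain.** Let $J<N<D$. In each layer $l$, choose orthonormal vectors $e_{l,1},\dots,e_{l,N}$. We call them frame vectors, and we call $k$ the *level* of $e_{l,k}$.

Define $U_ky:=\sum_ly_le_{l,k}$. The maps $U_k:\mathbb R^m\to\mathbb R^d$ are isometries with orthogonal ranges, and $P_iU_k=U_kP_i$. Set
$$x^\star:=\frac1Z\sum_{k=1}^Nr^kU_kv,\qquad Z^2:=\sum_{k=1}^Nr^{2k},$$
$$g_{i,k}:=U_k\alpha_i+U_{k+1}\beta_i\quad(k<N),\qquad g_{i,N}:=\sqrt{\nu_i/\langle\alpha_i,v\rangle}\;U_N\alpha_i.$$
By (6), for each $i$ the vectors $g_{i,k}$ are mutually orthogonal and have norm at most 1. Therefore
$$A_i:=\mu I+(L-\mu)\sum_{k=1}^Ng_{i,k}g_{i,k}^\top$$
has its spectrum in $[\mu,L]$. The numbers $\langle g_{i,k},x^\star\rangle$ are positive, and they depend neither on the frame vectors nor on $D$.

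For $2\le k\le N$, the level-$k$ component of $A_ix^\star$ is
$$\frac{\mu r^{k-1}}Z\,U_k\big[rv+(\kappa-1)\nu_i(r\alpha_i+\beta_i)\big].$$
By (7), $P_i$ annihilates it. Thus
$$P_iA_ix^\star=U_1y_i\tag{9}$$
for some $y_i=P_iy_i\in\mathbb R^m$ that does not depend on the frame vectors.

The part of $x^\star$ in the levels above $J$ has norm
$$R_N:=\sqrt{\frac{r^{2J}-r^{2N}}{1-r^{2N}}},\qquad\text{and}\quad R_N\to r^J\ \text{ as }N\to\infty.\tag{10}$$

**Step 4: ignoring small inner products.** Perform Steps 2 and 3 with constants $\mu',L'$ such that $\mu<\mu'<L'<L$. From now on, $r$ denotes the corresponding rate.

Fix $0<\tau_1<\min_{i,k}\langle g_{i,k},x^\star\rangle/\sqrt2$. Take a smooth $\psi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,-1]$ and 1 on $[0,\infty)$. For $M>0$, let
$$\chi(\tau):=\psi\big(M^{-1}\log(|\tau|/\tau_1)\big),\qquad\chi(0):=0.$$
Then $\chi=0$ for $|\tau|\le\tau_0:=\tau_1e^{-M}$, and $\chi=1$ for $|\tau|\ge\tau_1$. Given $\zeta>0$, a large $M$ ensures $|\tau\chi'|\le\zeta$ and $|\tau^2\chi''|\le\zeta$ everywhere.

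For $\|g\|\le1$, write $s:=\sqrt{1+\|x\|^2}$ and $\tau:=\langle g,x\rangle/s$, and define
$$H_g(x):=\tfrac12\langle g,x\rangle^2\chi(\tau).$$
Direct differentiation gives $|\tau|\le1$, $\|\nabla\tau\|\le2/s$ and $\|\nabla^2\tau\|\le6/s^2$. It follows that
$$\|\nabla^2H_g-\chi(\tau)gg^\top\|\le4|\tau\chi'|+2\tau^2|\chi''|+3\tau^2|\chi'|\le9\zeta.$$

The hard losses are
$$f_i(x):=\frac{\mu'}2\|x\|^2+(L'-\mu')\sum_{k=1}^NH_{g_{i,k}}(x)-\langle A_ix^\star,x\rangle.$$
They satisfy Assumption 1 once $9N\zeta L\le\min(\mu'-\mu,L-L')$. Near $x^\star$ all cutoffs equal 1, so $\nabla f_i(x^\star)=0$ and Assumption 2 holds. Note that $\tau_0$ does not depend on $D$.

**Step 5: limiting the progress.** Draw the frames uniformly at random, independently across layers. We divide the run into $J$ stages.

- In the case $r_\infty$, a stage is a round.
- In the case $r_1$, we allow free communication after every query, and a stage consists of one query per client.

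Consider an *ideal run*, in which a query $x$ of client $i$ in stage $t$ receives the answer
$$\mu'P_ix+(L'-\mu')\sum_{k<t}P_i\nabla H_{g_{i,k}}(x)-U_1y_i.\tag{11}$$
By (9), this is the true answer whenever
$$|\langle g_{i,k},x\rangle|\le\tau_0\sqrt{1+\|x\|^2}\qquad\forall k\ge t.\tag{12}$$

Formula (11) involves only frame vectors of level at most $t$. In the case $r_\infty$, by (8), the only vectors of level $t$ that it involves are the $e_{l,t}$ with $l\in S_i$. Hence an ideal query of client $i$ in stage $t$ is a function of the seed and of the following set $\mathcal V$:

- in the case $r_1$, all frame vectors of level below $t$;
- in the case $r_\infty$, these vectors together with the $e_{l,t}$ for $l\in S_i$.

In both cases, every $g_{i,k}$ with $k\ge t$ is a combination of frame vectors outside $\mathcal V$, at most two per layer. For $r_\infty$, this uses $P_i\alpha_i=0$.

Given the seed and $\mathcal V$, each frame vector outside $\mathcal V$ is uniform on the unit sphere of a subspace of its layer of dimension at least $D-N$. By Cauchy–Schwarz,
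$$\mathbb E\,\frac{\langle g_{i,k},x\rangle^2}{1+\|x\|^2}\le\frac2{D-N}.$$
By Markov's inequality and a union bound, all ideal queries satisfy (12) except with probability at most
$$\pi_D:=\frac{2nKTN}{\tau_0^2(D-N)}.$$
When they all do, induction on the queries shows that the true and ideal runs coincide.

We may assume $\|\hat x\|\le1$, since projecting onto the unit ball does not increase the error. Let $u$ be the unit vector along the part of $x^\star$ above level $J$. The ideal output depends only on the seed and on the levels up to $J$. The same estimate as above gives $\mathbb E\langle u,\hat x\rangle^2\le N/(D-N)$ for this output.

Since $\|\hat x-x^\star\|\ge R_N-\langle u,\hat x\rangle$ and all errors are at most 2, the true run satisfies
$$\mathbb E\|\hat x-x^\star\|\ge R_N-\sqrt{N/(D-N)}-2\pi_D.$$
Some fixed choice of frames therefore gives at least this expected error. Let $D\to\infty$, then $N\to\infty$, and finally $(\mu',L')\to(\mu,L)$. ∎

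### A.5 Proof of Corollary 3

Fix $\delta>0$. For large $K$, one iteration of Cover-LT fits into one round, so Theorem 1 gives $\mathcal E(T,K)\le(r_\infty^2+4\delta^2)^{T/2}$. Letting $\delta\to0$ and using Theorem 2 proves the limit.

The lower bound in (3) follows from Theorem 2 and the fact that at least one round is needed.

For the upper bound, let $\bar r:=\max(r_\infty,\epsilon)$, $\Lambda:=\log(1/\bar r)$ and $\delta:=\bar r/4$. Then $\eta\le\bar r/2$, and the factor in Theorem 1 is at most
$$\bar r^2\big(1+\tfrac14(1-\bar r^2)\big)\le\bar r.$$
Thus $\lceil\frac2\Lambda\log\frac1\epsilon\rceil\le\frac3\Lambda\log\frac1\epsilon$ iterations suffice. By Lemma 1, the total number of rounds is
$$\mathcal O\left(\Big(\frac1\Lambda+\frac1{Kb}+\frac1{Kb\Lambda}\Big)\log\frac1\epsilon\right).$$

Since $\sinh s/s$ is increasing, $\log(1/r_\infty)\ge\log(b/a)\ge(b-a)/b$. Together with $\log\frac1\epsilon\ge\log2$, this gives $b\Lambda\ge(b-a)\log2$. So the last two terms in the parentheses are $\mathcal O\big(\frac1{K(b-a)}\big)$. Finally,
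$$\frac1\Lambda\log\frac1\epsilon=\max\left(1,\frac{\log(1/\epsilon)}{\log(1/r_\infty)}\right),$$
which proves (3). ∎

### A.6 Proof of Theorem 4

**Upper bound.** Write $\nabla^2f_i=c(I-\theta E_i)$, with $E_i$ symmetric and $\|E_i\|\le1$. Let $D_i:=w_iW^{-1}P_i$, so that $\sum_iD_i=I$ and $0\preceq D_i\preceq w_iI$. With $M:=\sum_iD_iE_i$, we have
$$G(x)=c(I-\theta M)(x-x^\star).$$
The three-term recurrence of the Chebyshev polynomials $C_t$ shows that (4) satisfies
$$x^T-x^\star=\frac{C_T(M)(x^0-x^\star)}{\cosh(Tb)}.$$

We now locate the numerical range of $M$. For a complex unit vector $z$, decompose
$$D_iz=t_iz+z_i,\qquad E_iz=\lambda_iz+z_i',\qquad z_i,z_i'\perp z.$$
The numbers $t_i$ and $\lambda_i$ are real, with $0\le t_i\le w_i$ and $\sum_it_i=1$. Also, $\|z_i\|^2\le w_it_i-t_i^2$ and $\lambda_i^2+\|z_i'\|^2\le1$. For every angle $\phi$, two applications of Cauchy–Schwarz give
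$$\begin{aligned}\operatorname{Re}\big(e^{-\mathrm i\phi}z^*Mz\big)&\le\sum_i\big(t_i\lambda_i\cos\phi+\|z_i\|\|z_i'\|\big)\\&\le\sum_i\sqrt{t_i(w_i-t_i\sin^2\phi)}\ \le\ \sqrt{\rho-\sin^2\phi}.\end{aligned}$$
The right side is the support function of the ellipse with semi-axes $\cosh a$ and $\sinh a$ and foci $\pm1$. So this ellipse contains the numerical range of $M$.

Beckermann (2005) proves that if a compact convex set contains the numerical range of $M$, then its Faber polynomials satisfy $\|F_T(M)\|\le2$. Here $F_T$ is the polynomial part of $\Phi^T$, where $\Phi$ maps the exterior of the set conformally onto the exterior of the unit disk and fixes infinity.

For our ellipse, $\Phi(z)=e^{-a}(z+\sqrt{z^2-1})$, so $F_T=2e^{-aT}C_T$. Hence $\|C_T(M)\|\le e^{aT}$. The claim follows from $e^{aT}/\cosh(Tb)\le2r_1^T$.

**Lower bound.** Use Steps 1–3 of Section A.4 with $r=r_1$, $J=T$ and $D\ge N+nT+1$. Take $f_i(x):=\frac12\langle x-x^\star,A_i(x-x^\star)\rangle$. By (9),
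$$P_i\nabla f_i(x)=\mu P_ix+(L-\mu)\sum_k\langle g_{i,k},x\rangle P_ig_{i,k}-U_1y_i.$$

We choose the frames adaptively. Once the queries of round $t$ are known, choose each $e_{l,t}$ orthogonal to the earlier frame vectors and to all queries so far. Answer using only the terms with $k<t$, which involve only levels up to $t$. After round $T$, complete the frames orthogonally to all queries and to $\hat x$.

Every omitted term vanishes, so the answers agree with the final instance. The error is at least $R_N$, which exceeds $r_1^T-\zeta$ for large $N$ by (10). ∎

### A.7 Proof of Theorem 5

Let $\gamma:=c(1-\theta\sqrt\rho)>0$, so that $\Delta=\sigma_\star\sqrt{\rho-1}/\gamma$. Balance gives $\frac\rho n\sum_iP_i=I$, and hence $\frac1n\sum_i(\rho P_i-I)^2=(\rho-1)I$.

**Upper bound.** Since $\sum_i\nabla f_i(x^\star)=0$, every unit vector $u$ satisfies
$$\langle G(x^\star),u\rangle=\frac1n\sum_i\langle\nabla f_i(x^\star),(\rho P_i-I)u\rangle\le\sigma_\star\sqrt{\rho-1}.$$
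By (1) and Fact 2, the map $x\mapsto x-G(x)/c$ is $\theta\sqrt\rho$-Lipschitz. Therefore
$$\|x^{t+1}-x^\star\|\le\theta\sqrt\rho\,\|x^t-x^\star\|+\sigma_\star\sqrt{\rho-1}/c.$$
Summing the geometric series proves the bound.

**Lower bound.** Choose a unit vector $v$ with equal norm in all layers. By Fact 3, take $E_i$ with $E_iv=\sqrt\rho\,P_iv$, and set $A_i:=c(I-\theta E_i)$. Then $P_iA_iv=\gamma P_iv$. Define
$$z_i:=\frac{\gamma\Delta}{\rho-1}(\rho P_i-I)v,\qquad f_i^\pm(x):=\tfrac12\langle x\mp\Delta v,A_i(x\mp\Delta v)\rangle\pm\langle z_i,x\rangle.$$
We have $\sum_iz_i=0$ and $\|z_i\|=\sigma_\star$. So both instances belong to the class, and their minimizers are $\pm\Delta v$.

Since $P_iz_i=\gamma\Delta P_iv$, both instances have the oracles $x\mapsto P_iA_ix$. Every algorithm therefore has expected error at least $\Delta$ on one of them. ∎
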